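# An Area Theorem for the Age of Incorrect Information of Markov Remote Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monitor that pulls samples from a Markov source and displays the last one received pays a mean age of incorrect information (MAoII). Following Kriouile and Assaad, we measure this age from the last time the displayed value was true. The MAoII depends on the dynamics of the source, but we show that it obeys a conservation law. For every finite irreducible source polled in each slot, the area under the MAoII, as a function of the success probability of the channel, equals the Shannon entropy of the stationary distribution. In continuous time, with sampling independent of the source, integrating the MAoII over the logarithm of the source speed gives this entropy times the age of information (AoI).

We then study the scheduling of reversible sources with nonnegative eigenvalues. Under an average polling constraint, we find the area under the optimal cost curve of policies that ignore sample values and, for equal channels, the exact area gained over AoI scheduling. We also show that a symmetric $N$-state source is least favorable among such sources with entropy at most $\ln N$. For equal channels and a common entropy bound, maximum-age-first scheduling is exactly minimax optimal among all causal policies, for any numbers of users and channels. For unequal channels or bounds, threshold policies are minimax optimal under the average constraint.

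## I. Introduction

Real-time monitoring systems must keep a central entity informed about many processes through few channels. The age of information (AoI) [2] measures how old the monitor's information is, whether or not that information is still right. The age of incorrect information (AoII) [3] grows only while the monitor is wrong. It therefore depends on the source, and is regarded as a basic semantic metric.

Kriouile and Assaad [1] studied AoII scheduling when the scheduler does not see the sources. For symmetric Markov chains, they expressed the mean AoII (MAoII) through the belief that the last sample is still correct. They derived Whittle's indices and observed numerically that the resulting policy improves on its AoI counterpart.

Later work treats more general chains. Closed forms for two-state sources appear in [4], and absorbing Markov chains are used for continuous-time sources in [5]. A joint belief on the age and the state is introduced in [6], and optimal zero-delay pull policies are computed in [7]. The multi-source problem is revisited in [8], which gives a sufficient condition for indexability. These results take a transition matrix and return a cost or a policy. They leave open what the AoII measures about a source in general, how it relates to the AoI, and what the symmetric model says about other sources.

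We answer these questions for the metric of [1]. Our contributions are the following.

- We prove that, for **every** finite irreducible source polled in each slot over a channel with success probability $\rho$, a monitor that holds the last sample has
$$\int_0^1 \mathrm{MAoII}(\rho)\,d\rho=H,$$
where $H$ is the entropy of the stationary distribution (Theorem 1). The dynamics can move cost from one channel quality to another, but cannot change the total. In continuous time, for sampling independent of the source, the MAoII integrated over all time scales of the source is $H$ times the AoI (Theorem 2).

- For reversible sources with nonnegative eigenvalues, we obtain an area theorem for the relaxed scheduling problem (Theorem 3). It concerns policies that ignore sample values, and all causal policies when the return probabilities are the same at every state. For equal channels it gives the exact area between the AoI-based and the MAoII-based cost curves.

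- For the same class, we solve the minimax scheduling problem under entropy bounds $H_i\le\ln N_i$. The symmetric sources of [1] are least favorable. The solution is exact under the per-slot constraint when the channels and the bounds are equal (Theorem 4), and under the average constraint in general (Theorem 5).

Theorem 1 has the same form as the area theorem for erasure channels in coding [9] and the integral relation between entropy and mean-square error [10]. To our knowledge, no such identity was known for an age metric.

Several of our tools are classical. The last-visit decomposition is standard in renewal theory [11], [12], and the logarithmic generating function that it yields resembles Spitzer's identity [13]. Lemma 2 is an instance of the Markov–Krein correspondence [14]; related monotonicity results for renewal processes are in [15]. The optimality of thresholds and of maximum-age-first for a *given* age penalty is known [16]–[18], and we reprove it in the form we need.

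## II. System Model

### A. Network description

There are $N_u$ users. User $i$ observes a stationary irreducible Markov chain $(X_i(t))_{t\in\mathbb Z}$ on a finite set with at least two states. Its transition matrix is $P_i$, its stationary distribution is $\mu_i$, and its entropy is
$$H_i=\sum_x\mu_i(x)\ln\frac1{\mu_i(x)}.$$

We write $d_i(t)=1$ if user $i$ is polled in slot $t$, and $d_i(t)=0$ otherwise. A poll succeeds with probability $\rho_i\in(0,1]$, in which case the monitor receives $X_i(t)$ at time $t+1$. The sources and all channel outcomes are mutually independent. When we discuss a single user, we drop the index $i$ and put $z=1-\rho$.

We use three nested classes of sources.

- A source is **positive** if $P$ is reversible and has nonnegative eigenvalues. This covers all lazy reversible chains and all sampled reversible continuous-time chains.
- A positive source is **homogeneous** if $P^j(x,x)$ does not depend on $x$, for every $j$. Lazy random walks on vertex-transitive graphs are examples.
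- The **symmetric** source $\mathrm{Sym}(N,r)$, with $0<r\le1/N$, has $N$ states and moves to each other state with probability $r$. This is the model of [1].

### B. Penalty function dynamics

Let $g(t)$ be the sampling time of the last received packet. The AoI is $a(t)=t-g(t)$, and we take $a(0)=1$. Unless stated otherwise, the estimate is $\hat X(t)=X(g(t))$. As in [1], the penalty is
$$A(t)=t-\max\{s\le t: X(s)=\hat X(t)\},\tag{1}$$
and the MAoII is its mean.

We also consider *instantaneous delivery*, in which a sample is used in the slot where it is taken. The age is then smaller by one.

**Remark 1.** The original AoII of [3] is $\tilde A(t)=t-\max\{s\le t:X(s)=\hat X(s)\}$. With instantaneous delivery and the last-sample estimate, $\tilde A=A$. Proposition 1 compares the two under unit delay.

### C. Metrics evolution

Let $b_x(j)$ be the mean of (1) when the last sample is $x$ and has age $j$, with $b_x(0)=0$. Define
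$$\Delta_x(k)=b_x(k)-b_x(k-1),\qquad b(j)=\sum_x\mu(x)b_x(j),\qquad \Delta_k=b(k)-b(k-1).$$
The belief that the sample is still correct is $\pi_x^j=P^j(x,x)$. Let $h_x(k)$ be the probability that the chain started at $x$ avoids $x$ at times $1,\dots,k$, with $h_x(0)=1$. Put $R_x(z)=\sum_{k\ge0}h_x(k)z^k$.

**Lemma 1.** For every source, every state $x$ and $0\le z<1$,
$$(1-z)\sum_{j\ge0}\pi_x^jz^j=\frac1{R_x(z)},\qquad (1-z)\sum_{j\ge1}b_x(j)z^{j}=\frac{zR_x'(z)}{R_x(z)}.\tag{2}$$
Moreover, if $P_{-x}$ is $P$ with row and column $x$ deleted, then
$$\Delta_x(k)=1-\operatorname{tr}P^k+\operatorname{tr}P_{-x}^k.\tag{3}$$

**Lemma 2.** Every positive source has a *profile* $\xi:[0,1)\to[0,1]$ such that
$$\Delta_k=k\int_0^1\xi(v)v^{k-1}\,dv,\qquad \int_0^1\frac{\xi(v)}{1-v}\,dv=H.\tag{4}$$
The profile of $\mathrm{Sym}(N,r)$ is the indicator of $[1-Nr,1-r]$.

In particular, a positive source satisfies $0\le\Delta_k\le\min(1,k\varepsilon)$, where $\varepsilon=\Delta_1=\Pr(X(1)\ne X(0))$.

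**Lemma 3.** For a homogeneous source, under any causal scheduler and any estimator, the mean of (1) given the monitor's history is at least $b(a(t))$. The last-sample estimate attains this value.

*Proof:* Lemmas 1–3 are proved in Appendix A. ∎

## III. Problem Formulation

A *causal policy* $\phi$ chooses the polls and the estimates from the monitor's history, possibly at random. For sources $\mathbf P=(P_1,\dots,P_{N_u})$, its cost is
$$J(\phi,\mathbf P)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E A_i(t).$$
The original problem has $M$ channels, with $1\le M\le N_u$:
$$\sum_i d_i(t)\le M\quad\text{for all }t.\tag{5}$$
The relaxed problem has a real budget $m$:
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\, d_i(t)\le m.\tag{6}$$

A policy is **blind** if it uses the last-sample estimate and its polls do not depend on the values of the samples. It may use the ages and the source parameters. Both Whittle policies in [1] are blind. Under a blind policy the age is independent of the source, so
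$$\mathbb EA(t)=\mathbb E\,b(a(t))=\sum_{k\ge1}\Delta_k\Pr(a(t)\ge k).\tag{7}$$

We study the cost of one user in Section IV, the optimal cost as a function of $m$ in Section V, and the worst case over $\mathbf P$ in Section VI.

## IV. The Area Theorem

### A. MAoII and entropy

Suppose that a user is polled in every slot. Its stationary age is geometric. Given that the displayed value is $x$, its MAoII and its mean belief are
$$C_x(\rho)=\sum_{j\ge1}\rho z^{j-1}b_x(j),\qquad \bar\pi_x(\rho)=\sum_{j\ge1}\rho z^{j-1}\pi_x^j.$$
The overall MAoII is $C(\rho)=\sum_x\mu(x)C_x(\rho)$.

We say that polling is *regular with rate $d$* if the gaps between polls are i.i.d., have mean $1/d$, and take values in two consecutive integers.

**Theorem 1.** For every finite irreducible source and every state $x$,
$$C_x(\rho)=\frac{d}{d\rho}\ln\big[\rho+(1-\rho)\bar\pi_x(\rho)\big],\qquad \sum_{j\ge1}\frac{b_x(j)}{j(j+1)}=\ln\frac1{\mu(x)}.\tag{8}$$
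Consequently,
$$\boxed{\ \int_0^1C(\rho)\,d\rho=H\ }\tag{9}$$
With a reliable channel and instantaneous delivery, the MAoII $C_{\rm reg}(d)$ of regular polling satisfies
$$\int_0^1C_{\rm reg}(d)\,\mathrm dd=\frac H2.\tag{10}$$

*Proof:* See Appendix B. ∎

Neither reversibility nor aperiodicity is needed.

The first identity in (8) also has a practical meaning. The time between deliveries has the same law as the age. Hence $\bar\pi_x(\rho)$ is the frequency with which a received $x$ is followed by another $x$. The monitor cannot observe its AoII, but this observable frequency, as a function of $\rho$, determines the MAoII.

### B. MAoII and AoI

In continuous time, the same law links the two metrics directly. Let the source be a stationary finite irreducible chain with generator $\sigma Q$. The speed $\sigma>0$ does not affect $\mu$ or $H$. Suppose that the monitor displays a sample of age $a$, and let $A^\sigma$ be the time since that value was last true.

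**Theorem 2.** If $a$ is independent of the source and its law does not depend on $\sigma$, then
$$\int_0^\infty\mathbb E[A^\sigma]\,\frac{d\sigma}{\sigma}=H\cdot\mathbb E[a].\tag{11}$$

*Proof:* See Appendix B. ∎

The age may come from any queueing network and any scheduler that ignore the sources. Among such systems, minimizing the total MAoII integrated over time scales is therefore the same problem as minimizing the weighted AoI $\sum_iH_i\,\mathbb E[a_i]$.

### C. Role of the assumptions

**Proposition 1.** Consider a user polled in every slot.

1. Let $f\ge0$ with $f(0)=0$. If the stationary penalty $\mathbb Ef(A)$ has a finite area over $\rho\in(0,1)$ that depends on the source only through $\mu$, then $f(k)=kf(1)$ for all $k$.
2. If $p_{\min}=\min_xP(x,x)>0$, the stationary mean $\tilde C$ of the original AoII satisfies $C\le\tilde C\le C/p_{\min}$. Its area thus lies in $[H,H/p_{\min}]$.
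3. For every stationary source on a finite alphabet, Markov or not, $\int_0^1C(\rho)\,d\rho\le2H$, where $H$ is the entropy of $X(0)$.

*Proof:* See Appendix C. ∎

Thus the linear penalty is the only one with an area theorem. Equality in (9) can fail without the Markov property. For the periodic sequence $0,0,1,1,\dots$ with uniform phase, the increments $\Delta_k$ repeat $\frac12,1,-\frac12,-1$. The area is $\sum_k\Delta_k/k=\frac12(\arctan1+\ln2)>\ln2$.

## V. Lagrangian Relaxation and Whittle's Index

In this section all sources are positive.

### A. Structural results

Every rate $d\in(0,1]$ can be written uniquely as $1/d=1+\rho(n-\theta)$, with an integer $n\ge1$ and $\theta\in(0,1]$. The *threshold policy of rate $d$* is idle at ages below $n$, polls with probability $\theta$ at age $n$, and always polls at larger ages. The policy of rate $0$ never polls. With $0^0=1$, define
$$S_k(d)=\max_{1\le l\le k}z^{k-l}\big(1-(l-1)\rho d\big),\qquad F(d)=\sum_{k\ge1}\Delta_kS_k(d).\tag{12}$$
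Both functions are convex and nonincreasing in $d$.

**Proposition 2.** The threshold policy of rate $d$ has cost $F(d)$. For $d>0$, its stationary age tail is $S_k(d)$, and
$$S_k(d)=\begin{cases}1-(k-1)\rho d,&k\le n+1,\\ z^{k-n-1}(1-n\rho d),&k\ge n+1.\end{cases}\tag{13}$$
The least cost of a blind policy under (6) is
$$V(m)=\min\Big\{\sum_iF_i(d_i):\ d_i\in[0,1],\ \sum_id_i\le m\Big\}.$$
If all sources are homogeneous, $V(m)$ is the least cost of any causal policy under (6).

The relaxed cost can be approached under the per-slot constraint in large systems.

**Proposition 3.** Let $\sum_id_i\le M$. Replace each user by $L$ users with the same success probability, and replace $M$ by $LM$. There is a blind policy, satisfying the per-slot constraint and not depending on the sources, under which every copy of user $i$ has cost at most $F(d_i)+o(1)$ as $L\to\infty$. Here $F$ refers to that copy's own source, and the error is uniform over all positive sources.

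*Proof:* Both propositions are proved in Appendix D. ∎

### B. Whittle's index and the area of a network

Let $d^{(n)}=1/(1+\rho(n-1))$ be the rate of the deterministic threshold $n$. By (13), the slope of $F$ on $(d^{(n+1)},d^{(n)})$ is $-W(n)$, where
$$W(n)=\rho\sum_{k\ge2}\min(k-1,n)\,z^{(k-1-n)^+}\Delta_k,\qquad W(0)=0.\tag{14}$$
The sequence $W(n)$ is nondecreasing because $F$ is convex. It is the polling price at which thresholds $n$ and $n+1$ tie, that is, Whittle's index of age $n$ for the penalty $b$ [1], [16]. Formula (3) expresses it through eigenvalues.

The *demand* of a user is its optimal rate at price $w$:
$$D(w)=d^{(n)}\quad\text{for }W(n-1)\le w<W(n),$$
with $D(w)=0$ for $w\ge\sup_nW(n)$. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. For instantaneous delivery, Proposition 2 and these definitions apply with $\Delta_k$ replaced by $\Delta_{k-1}$, where $\Delta_0=0$.

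**Theorem 3.** For positive sources, with unit delay or instantaneous delivery,
$$\int_0^{N_u}\big[V(m)-V(N_u)\big]\,dm=\frac12\Big\|\sum_iD_i\Big\|^2.\tag{15}$$
Moreover:

1. For reliable channels and instantaneous delivery, $V(N_u)=0$ and $\|D_i\|^2=H_i$. Hence
$$\frac12\sum_iH_i\ \le\ \int_0^{N_u}V(m)\,dm\ \le\ \frac12\Big(\sum_i\sqrt{H_i}\Big)^2.\tag{16}$$
Identical sources attain the upper bound. Symmetric sources with widely separated speeds approach the lower bound.
2. For any fixed $\rho_i$ and either delay, $\|D_i\|^2-H_i/\rho_i\to0$ as $\varepsilon_i\to0$ with $H_i$ bounded.
3. Suppose that all $\rho_i$ are equal. Let $V_{\rm AoI}(m)=\sum_iF_i(m/N_u)$ be the MAoII of the equal allocation, which minimizes the total AoI under (6). Then
$$\int_0^{N_u}\big[V_{\rm AoI}(m)-V(m)\big]\,dm=\frac12\sum_{i<j}\|D_i-D_j\|^2.\tag{17}$$

*Proof:* See Appendix E. ∎

In case 1, each source is a vector whose length is fixed by its entropy. Its dynamics determine only the direction. Formula (17) is an exact counterpart, for the relaxed problem, of the equal-channel experiment in [1].

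**Remark 2.** Without homogeneity, policies that use the sample values can do much better than blind ones. Take an i.i.d. binary source with $\mu(1)=\delta$, and stop polling once a $0$ is received. The cost is $\delta/(1-\delta)$ at rate zero, which is $o(H)$ as $\delta\to0$. The restriction to blind policies therefore cannot be dropped from (16).

## VI. Minimax Scheduling

For an integer $N\ge2$, let $\mathcal P_N$ be the set of positive sources with $H\le\ln N$. It contains every positive source with at most $N$ states, as well as sources on larger alphabets. We now suppose that the scheduler knows only that its sources lie in such classes. Delivery takes one slot.

By (4), the entropy is a budget on the profile $\xi$, and the cost of a blind policy is linear in $\xi$. The next lemma shows that the worst use of this budget is a single interval, which is the profile of a symmetric source. We call the tail $S_k=\Pr(a\ge k)$ of a finite age $a\ge1$ *log-concave* if $S_{k+1}/S_k$ is nonincreasing, with $0/0=0$.

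**Lemma 4.** For every log-concave tail $S$, there is a unique $r\in(0,1/N]$ such that $\mathrm{Sym}(N,r)$ maximizes $\sum_k\Delta_kS_k$ over $\mathcal P_N$.

Let MAF be the blind policy that polls the $M$ users of largest age, breaking ties uniformly at random. For equal channels, this is Whittle's policy for the AoI, the baseline in [1].

**Theorem 4.** Suppose that all users have the same $\rho$. For all $N_u$, $M$ and $N$, there is $r^*\in(0,1/N]$ with the following property. If $\mathbf P^*$ gives every user the source $\mathrm{Sym}(N,r^*)$, then
$$J(\mathrm{MAF},\mathbf P)\ \le\ J(\mathrm{MAF},\mathbf P^*)\ \le\ J(\phi,\mathbf P^*)$$
for all $\mathbf P\in\mathcal P_N^{N_u}$ and all causal policies $\phi$ satisfying (5).

The sources in $\mathbf P$ may all differ. The competitor $\phi$ may know the transition matrices, use the sample values and choose any estimator. None of these abilities lowers the worst-case cost.

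**Theorem 5.** Let $\rho_i\in(0,1]$, integers $N_i\ge2$ and $m>0$ be arbitrary. There are symmetric sources $P_i^*=\mathrm{Sym}(N_i,r_i^*)$ and a collection $\phi^*$ of threshold policies satisfying (6) such that
$$J(\phi^*,\mathbf P)\ \le\ J(\phi^*,\mathbf P^*)\ \le\ J(\phi,\mathbf P^*)$$
for all $\mathbf P\in\prod_i\mathcal P_{N_i}$ and all causal $\phi$ satisfying (6).

For $m=M$, the minimax cost of the $L$-fold system under the per-slot constraint, divided by $L$, tends to $J(\phi^*,\mathbf P^*)$.

*Proof:* Lemma 4 and Theorems 4 and 5 are proved in Appendix F. ∎

Thus the relaxed problem of [1], with suitably tuned parameters $r_i$, has a solution that is minimax optimal over all positive sources obeying the entropy bounds.

## VII. Numerical Results

The values below are evaluations of closed forms. By (2), the source $\mathrm{Sym}(N,r)$ has
$$C(\rho)=\frac{1-r}{1-(1-r)z}-\frac{1-Nr}{1-(1-Nr)z},$$
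and the deterministic cycle on three states has $C(\rho)=(1+2z)/(1+z+z^2)$. The table shows three sources with the same stationary distribution. Their curves differ widely, but their areas agree.

| Source | $\rho\to0$ | $0.25$ | $0.5$ | $0.75$ | $1$ | Area |
|---|---|---|---|---|---|---|
| $\mathrm{Sym}(3,0.05)$ | 13.333 | 0.960 | 0.331 | 0.167 | 0.100 | $\ln3$ |
| $\mathrm{Sym}(3,0.3)$ | 2.222 | 1.366 | 0.972 | 0.746 | 0.600 | $\ln3$ |
| 3-cycle | 1.000 | 1.081 | 1.143 | 1.143 | 1.000 | $\ln3$ |

For a user polled in every slot, the worst case in Lemma 4 is explicit. Let $\rho<1$. By (4), $C(\rho)=\int_0^1\xi(v)(1-zv)^{-2}dv$. In the variable $s=\ln(z(1-v)/\rho)$, the product $\rho z\,C(\rho)$ is the integral of $\xi$ against $e^s/(1+e^s)^2$, and $\int\xi\,ds=H$. This integral is at most its value for the indicator of $[-H/2,H/2]$. Every positive source therefore satisfies
$$C(\rho)\le\frac{\tanh(H/4)}{\rho(1-\rho)}.$$
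Equality holds for $\mathrm{Sym}(N,r)$ with $r=\rho/(z\sqrt N)$, whenever this value is at most $1/N$. For $N=2$ and $\rho=0.2$, the worst source has $r\approx0.177$. Its MAoII is $1.072$, while the AoI is $5$.

## VIII. Conclusion

For a finite irreducible source polled in every slot and estimated by its last sample, the area under the MAoII curve is the entropy of the stationary distribution. For reversible sources with nonnegative eigenvalues, this law becomes a budget on a spectral profile. It governs the area of the relaxed blind scheduling problem, and it shows that symmetric sources are least favorable under an entropy bound. We have not characterized optimal value-dependent policies for a given non-homogeneous source, and the minimax problem for nonreversible sources remains open.

## References

[1] S. Kriouile and M. Assaad, "Minimizing the age of incorrect information for real-time tracking of Markov remote sources," in *Proc. IEEE ISIT*, 2021, arXiv:2102.03245.

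[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, 2020.

[4] M. Salimnejad, M. Kountouris, A. Ephremides, and N. Pappas, "Age of information versions: A semantic view of Markov source monitoring," arXiv:2406.14594, 2024.

[5] I. Cosandal, N. Akar, and S. Ulukus, "Modeling AoII in push- and pull-based sampling of continuous time Markov chains," in *Proc. IEEE INFOCOM Workshops*, 2024.

[6] I. Cosandal, S. Ulukus, and N. Akar, "Joint age-state belief is all you need: Minimizing AoII via pull-based remote estimation," arXiv:2411.07179, 2024.

[7] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265, 2026.

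[8] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

[9] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[12] J. Bertoin, "Subordinators: Examples and applications," in *Lecture Notes in Math.*, vol. 1717. Springer, 1999.

[13] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[14] S. Kerov, "Interlacing measures," *Amer. Math. Soc. Transl. Ser. 2*, vol. 181, 1998.

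[15] M. Brown, "Bounds, inequalities, and monotonicity properties for some specialized renewal processes," *Ann. Probab.*, vol. 8, no. 2, 1980.

[16] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," in *Proc. Allerton Conf.*, 2019.

[17] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[18] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," in *Proc. IEEE INFOCOM Workshops*, 2018.

[19] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

[20] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

## Appendix A: Proof of Lemmas 1–3

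**Lemma 1.** Start the chain at $x$. Its last visit to $x$ up to time $j$ occurs at time $j-k$ with probability $\pi_x^{j-k}h_x(k)$. Hence
$$\sum_{k=0}^j\pi_x^{j-k}h_x(k)=1,\qquad \sum_{k=0}^j\pi_x^{j-k}\,k\,h_x(k)=b_x(j).$$
In particular, $b_x(j)\le\sum_kkh_x(k)<\infty$. With $U(z)=\sum_j\pi_x^jz^j$, these identities read
$$UR_x=\frac1{1-z},\qquad \sum_jb_x(j)z^j=zUR_x'.$$
This proves (2).

By Cramer's rule, $U(z)=\det(I-zP_{-x})/\det(I-zP)$. Therefore
$$R_x(z)=\frac{\det(I-zP)}{(1-z)\det(I-zP_{-x})}.$$
The second identity in (2) says that $\sum_k\Delta_x(k)z^k=z(\ln R_x)'$. Since $z\frac{d}{dz}\ln\det(I-zB)=-\sum_{k\ge1}z^k\operatorname{tr}B^k$ near $z=0$, we obtain (3).

**Lemma 2.** Let the source have $N$ states. A reversible $P$ is conjugate to a symmetric matrix by a diagonal matrix. By Cauchy's interlacing theorem, the eigenvalues $\lambda_l$ of $P$ and $\nu_l$ of $P_{-x}$ satisfy
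$$1=\lambda_1>\nu_1\ge\lambda_2\ge\nu_2\ge\dots\ge\nu_{N-1}\ge\lambda_N\ge0.$$
The first inequality is strict by irreducibility. Let $\xi_x$ be the indicator of $\bigcup_l[\lambda_{l+1},\nu_l]$. These intervals have disjoint interiors, so (3) gives
$$\Delta_x(k)=\sum_{l=1}^{N-1}(\nu_l^k-\lambda_{l+1}^k)=k\int_0^1\xi_x(v)v^{k-1}dv.$$

We have $R_x(0)=1$. Also, $R_x(1)$ is the mean return time to $x$, which is $1/\mu(x)$ by Kac's formula. Thus
$$\int_0^1\frac{\xi_x(v)}{1-v}dv=\sum_k\frac{\Delta_x(k)}k=\int_0^1\frac{R_x'}{R_x}\,dz=\ln\frac1{\mu(x)}.$$
Take $\xi=\sum_x\mu(x)\xi_x$. For $\mathrm{Sym}(N,r)$, we have $\nu_1=1-r$, and all later eigenvalues in the list equal $1-Nr$.

**Lemma 3.** By (2), homogeneity implies that $h_x=h$ does not depend on $x$. Also, $\mu(x)=\lim_j\pi_x^j$ is uniform. So $P$ is symmetric and positive semidefinite, and
$$P^s(x,y)\le\sqrt{P^s(x,x)P^s(y,y)}=P^s(x,x).$$

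Condition on a history in which the last sample is $x$, the age is $j$ and the estimate is $y$. This history involves the source only up to the sampling time, so the subsequent path is a Markov chain started at $x$. For $1\le k\le j$,
$$\Pr(A<k)=\sum_{l<k}P^{j-l}(x,y)h(l)\le\sum_{l<k}P^{j-l}(x,x)h(l).$$
The right side is the value for $y=x$, in which case $A\le j$. Summing the complementary probabilities over $k\le j$ proves the lemma.

## Appendix B: Proof of Theorems 1 and 2

**Theorem 1.** With $z=1-\rho$, (2) gives
$$C_x(\rho)=\frac{R_x'(z)}{R_x(z)},\qquad \rho+(1-\rho)\bar\pi_x(\rho)=\frac1{R_x(z)}.$$
This proves the first identity in (8). By Kac's formula,
$$\int_0^1C_x(\rho)\,d\rho=\ln R_x(1)-\ln R_x(0)=\ln\frac1{\mu(x)}.$$
Since $\int_0^1\rho(1-\rho)^{j-1}d\rho=1/(j(j+1))$, Tonelli's theorem gives the second identity. Averaging over $x$ gives (9).

For regular polling with gap $G$ and instantaneous delivery, the stationary age is at least $j$ with probability $\mathbb E(G-j)^+/\mathbb EG$. This equals $(1-jd)^+$, because $G-j$ cannot take both signs. For $j\ge1$, its integral over $d\in(0,1)$ is $1/(2j)$. The probability of age exactly $j$ thus integrates to $1/(2j(j+1))$, and (8) gives (10).

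**Theorem 2.** First take $\sigma=1$, and let $b_x(a)$ be the mean penalty at age $a$ when the sample is $x$. Put
$$u(a)=e^{aQ}(x,x),\qquad h(s)=\sum_{y\ne x}Q(x,y)\Pr\nolimits_y(\text{no visit to }x\text{ up to time }s).$$
Decomposing at the last exit from $x$ gives
$$1=u(a)+\int_0^au(a-s)h(s)\,ds,\qquad b_x(a)=\int_0^au(a-s)\,s\,h(s)\,ds.$$
Denote Laplace transforms by hats, and let $R(w)=1+\hat h(w)$. Then
$$w\hat u(w)=\frac1{R(w)},\qquad w\hat b_x(w)=-\frac{R'(w)}{R(w)}.$$
We have $R(\infty)=1$, and $R(0+)=1/\mu(x)$ because $u(a)\to\mu(x)$. Integrating the second identity over $w>0$ gives
$$\int_0^\infty \frac{b_x(s)}{s^2}\,ds=\ln\frac1{\mu(x)}.$$

At speed $\sigma$, the mean penalty at age $a$ is $b_x(\sigma a)/\sigma$. Its integral against $d\sigma/\sigma$ is therefore $a\ln(1/\mu(x))$. Average over $x$ and $a$.

## Appendix C: Proof of Proposition 1

**Part 1.** Consider binary sources that flip with probability $r\in(0,1]$. They all have the uniform stationary distribution. For them, $h(k)=r(1-r)^{k-1}$ for $k\ge1$, and $1\le R\le2$ on $[0,1]$. The last-visit decomposition gives $\Pr(A=k)=h(k)z^{k-1}/R(z)$ for $k\ge1$. The area for $f$ is therefore
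$$\sum_{k\ge1}f(k)\,r(1-r)^{k-1}I_k(r),\qquad I_k(r)=\int_0^1\frac{z^{k-1}}{R(z)}dz\in\Big[\frac1{2k},\frac1k\Big].$$

Let $f_0(k)=f(k)-kf(1)$. By the hypothesis and Theorem 1, the area for $f_0$ does not depend on $r$. It is zero at $r=1$, and hence for all $r$. Finiteness at $r=\frac12$ gives $\sum_k|f_0(k)|2^{-k}/k<\infty$.

Suppose that $k_0$ is the first index with $f_0(k_0)\ne0$. Divide the area by $(1-r)^{k_0-1}$ and let $r\to1$. The term $k_0$ stays bounded away from zero, while the rest of the sum tends to zero. This is a contradiction.

**Part 2.** Work in the stationary regime, and let $g=g(t)$. If the source visits $X(g)$ during $[g+1,t]$, then $\tilde A(t)=A(t)$. Otherwise, $\tilde A(t)=A(t)+\tilde A(g)$. Given the channel outcomes and the source up to time $g$, the second case has probability at most $1-p_{\min}$.

The event $\{g(t)=s\}$ depends only on channel outcomes from slot $s$ onward, so it is independent of $\tilde A(s)$. Thus $\mathbb E\tilde A(g)=\tilde C$, and
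$$C\le\tilde C\le C+(1-p_{\min})\tilde C.$$
Finally, $\tilde C$ is finite, because in each slot the estimate is correct with conditional probability at least $\rho p_{\min}$.

**Part 3.** Define
$$B_x=\min\{k\ge0:X(-k)=x\},\quad n_x(l)=\#\{0\le j\le l:X(-j)=x\},\quad Z_x=\sup_{l\ge0}\frac{n_x(l)}{l+1}.$$
Integrating the geometric age distribution over $\rho$ shows that the area is
$$\sum_x\mathbb E\Big[B_x\sum_{j\ge1}\frac{\mathbf 1\{X(-j)=x\}}{j(j+1)}\Big],$$
where the bracket is read as zero if $B_x=\infty$. If $1\le B_x<\infty$, the inner sum equals
$$\sum_{l\ge B_x}\frac{2n_x(l)}{l(l+1)(l+2)}\le Z_x\sum_{l\ge B_x}\frac2{l(l+2)}\le\frac{2Z_x}{B_x}.$$
If $B_x=0$, the bracket vanishes and $Z_x=1$. So state $x$ contributes at most $2(\mathbb EZ_x-\mu(x))$.

The maximal ergodic inequality states that $\Pr(Z_x>v)\le\mu(x)/v$. Since $Z_x\le1$, it gives $\mathbb EZ_x\le\mu(x)+\mu(x)\ln(1/\mu(x))$. Summing over $x$ gives $2H$.

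## Appendix D: Proof of Propositions 2 and 3

**Proposition 2.** Under any policy,
$$\Pr(a(t)=j)\le\rho\,\mathbb E\,d(t-j)\quad(t\ge j),\qquad \Pr(a(t+1)\ge k+1)\ge z\Pr(a(t)\ge k).$$
Take a sequence of horizons along which the average polling rate tends to $d$. By the first inequality, the time average of $\Pr(a(t)\ge l)$ has lower limit at least $1-(l-1)\rho d$. By the second, the time average of $\Pr(a(t)\ge k)$ then has lower limit at least $S_k(d)$.

Under the threshold policy with parameters $(n,\theta)$, the stationary probability of age $j$ is $q$ for $j\le n$, and $q(1-\theta\rho)z^{j-n-1}$ for $j>n$. Normalization gives $q=\rho d$. As $q$ is the delivery rate, the polling rate is $d$. The tail is the right side of (13). This is one of the terms in (12), and it is at least $S_k(d)$ by the lower bound. Hence it equals $S_k(d)$. Since $b$ is bounded, (7) shows that the cost is $F(d)$. For $d=0$, the cost is $\lim_jb(j)=F(0)$.

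Now let a blind policy satisfy (6). Choose horizons along which all the average polling rates converge, say to $d_i$. Then $\sum_id_i\le m$. Since $\Delta_k\ge0$, (7) and Fatou's lemma give a cost of at least $\sum_iF_i(d_i)$. For homogeneous sources, Lemma 3 replaces (7), and the argument covers all causal policies.

**Proposition 3.** We let the real system follow simulated single-user processes, as in [19]. A user with $d_i=0$ costs at most $F(0)$ under any blind policy, so consider only users with $d_i>0$.

Fix $\eta\in(0,\frac12)$. Reserve $\lceil\eta LM\rceil$ channels for polling all users cyclically. Each user is then polled at least once in every $\lceil N_u/(\eta M)\rceil$ slots. Hence $\mathbb E\,a(t)^2\le B$, with $B$ independent of $L$ and $t$.

Give each copy of user $i$ a virtual age $a'(t)$ that follows the threshold policy of rate $(1-2\eta)d_i$. Start these processes independently in their stationary distributions. The outcome of a virtual poll is the real outcome if the user is actually polled, and an independent Bernoulli$(\rho_i)$ variable otherwise. The virtual processes are therefore independent and stationary.

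In each slot, grant all virtual polls if they fit in the remaining channels, and grant none otherwise. Their number has mean at most $(1-2\eta)LM$ and variance at most $LM$. By Chebyshev's inequality, they fail to fit with a probability $\delta_L$ that tends to $0$.

If the last virtual success was granted, then $a(t)\le a'(t)$. For $t\ge j$, it follows that
$$\Pr(a(t)>a'(t))\le\Pr(a'(t)>j)+j\delta_L.$$
The function $b$ is nondecreasing and 1-Lipschitz. By the Cauchy–Schwarz inequality,
$$\mathbb E\,b(a(t))\le F((1-2\eta)d_i)+\sqrt{B\big(\Pr(a'(t)>j)+j\delta_L\big)}.$$
Moreover,
$$F((1-2\eta)d_i)-F(d_i)\le\sum_k\big[S_k((1-2\eta)d_i)-S_k(d_i)\big].$$
These error bounds do not depend on the source. They vanish when we let $L\to\infty$, then $j\to\infty$, and then $\eta\to0$.

## Appendix E: Proof of Theorem 3

Up to a null set, $-F_i'(d)>w$ exactly when $d<D_i(w)$. Therefore
$$F_i(d)-F_i(1)=\int_0^\infty(D_i(w)-d)^+dw.\tag{18}$$
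If $\sum_id_i\le m$, then
$$\sum_i(D_i(w)-d_i)^+\ge\Big(\sum_iD_i(w)-m\Big)^+.$$
For $0<m\le N_u$, we can choose a price $w_0\ge0$ and rates $d_i\in[D_i(w_0),D_i(w_0-)]$ that sum to $m$, where $D_i(0-)=1$. For these rates, equality holds for every $w$. Thus
$$V(m)-V(N_u)=\int_0^\infty\Big(\sum_iD_i(w)-m\Big)^+dw.$$
Integrating over $m$ proves (15).

Next, (14) gives
$$W(n)-W(n-1)=\frac{\rho}{d^{(n)}}\sum_{k>n}z^{k-1-n}\Delta_k.$$
Multiply by $(d^{(n)})^2$ and sum over $n$. This yields
$$\|D\|^2=\sum_k\Delta_k\kappa_k,\qquad \kappa_k=\sum_{l=0}^{k-2}\frac{\rho z^l}{1+\rho(k-2-l)}.\tag{19}$$
For instantaneous delivery, $\kappa_k$ is replaced by $\kappa_{k+1}$.

**Part 1.** Polling in every slot gives age zero, so $V(N_u)=0$. For $\rho=1$ we have $\kappa_{k+1}=1/k$. Hence $\|D\|^2=\sum_k\Delta_k/k=H$ by (4). The bounds (16) follow from $D_i\ge0$ and the triangle inequality. Identical sources give equality in the upper bound.

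For the lower bound, fix source $i$ and let $\varepsilon_j\to0$. Since $\Delta_k\le k\varepsilon_j$ for user $j$, we have $W_j(n)\to0$ for each $n$. So $D_j(w)\to0$ for each $w>0$. The function $D_i$ is integrable by (18), and $D_j\le1$. Hence $\int D_iD_j\to0$. Choosing the parameters $r_i$ of symmetric sources one after another makes all cross terms as small as we wish, without changing the entropies.

**Part 2.** The $l$-th term of $k\kappa_k$ tends to $z^l$ as $k\to\infty$. It is at most $(l+2)z^l$, because $1+\rho(k-2-l)\ge\rho(k-1-l)$. By dominated convergence, $k\kappa_k\to1/\rho$. The numbers $\Delta_k/k$ lie in $[0,\varepsilon]$ and sum to $H$. For every $j$, therefore,
$$\Big|\|D\|^2-\frac H\rho\Big|\le\varepsilon\sum_{k\le j}\Big|k\kappa_k-\frac1\rho\Big|+H\sup_{k>j}\Big|k\kappa_k-\frac1\rho\Big|.$$
Let $\varepsilon\to0$ and then $j\to\infty$. The same argument applies with $\kappa_{k+1}$.

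**Part 3.** The least AoI at rate $d$ is $\sum_kS_k(d)$, or one less for instantaneous delivery. It is convex in $d$, so the equal allocation is AoI-optimal. By (18),
$$\int_0^{N_u}\big[V_{\rm AoI}(m)-V(N_u)\big]dm=\frac{N_u}2\sum_i\|D_i\|^2.$$
Subtracting (15) gives (17).

## Appendix F: Proof of Lemma 4 and Theorems 4 and 5

**Lemma 4.** A log-concave tail decays at least geometrically. The successive ratios of $kS_k$ are nonincreasing, so this sequence first increases and then decreases. Put $e_k=(k+1)S_{k+1}-kS_k$. There is $k_0\ge0$ such that $e_k\ge0$ for $1\le k\le k_0$ and $e_k\le0$ for $k>k_0$. At least one $e_k$ is negative.

By (4),
$$\sum_k\Delta_kS_k=\int_0^1\xi(v)K(v)\frac{dv}{1-v},\qquad K(v)=(1-v)\sum_{k\ge1}kS_kv^{k-1}=1+\sum_{k\ge1}e_kv^k.$$
The function $v^{1-k_0}K'(v)=\sum_kke_kv^{k-k_0}$ is strictly decreasing on $(0,1)$, since every term is nonincreasing and at least one is strictly decreasing. Also, $K>0$ on $[0,1)$ and $K(1-)=0$. So $K$ is strictly increasing on a possibly empty initial interval, and then strictly decreasing to zero.

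For $0<c\le\max K$, the set $I_c=\{K\ge c\}$ is thus an interval. Its measure under $dv/(1-v)$ decreases continuously from infinity to zero as $c$ increases. Choose $c$ so that this measure is $\ln N$. Then $I_c=[1-Nr,1-r]$ for some $r\in(0,1/N]$, and $\mathbf 1_{I_c}$ is the profile of $\mathrm{Sym}(N,r)$.

For any source in $\mathcal P_N$, we have $(\mathbf 1_{I_c}-\xi)(K-c)\ge0$ pointwise. Hence
$$\int_0^1(\mathbf 1_{I_c}-\xi)K\frac{dv}{1-v}\ \ge\ c\int_0^1(\mathbf 1_{I_c}-\xi)\frac{dv}{1-v}=c(\ln N-H)\ \ge\ 0.$$
Equality forces $\xi=\mathbf 1_{I_c}$ almost everywhere, so $r$ is unique.

**Theorem 4.** Define a Markov chain by
$$Y_0=N_u,\qquad Y_{s+1}=Y_s-\mathrm{Bin}(\min(M,Y_s),\rho).$$

*Step 1: the age tails.* For $t\ge k-1$, a user has $a_i(t)\ge k$ exactly when it has no success in slots $t-k+1,\dots,t-1$. Within this window, the users without a success so far are older than all the others. Under MAF, their number therefore evolves as $Y_s$. By symmetry, each user has
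$$\Pr(a_i(t)\ge k)=S_k:=\mathbb EY_{k-1}/N_u.$$

When $y$ of these users remain, any other policy polls at most $\min(M,y)$ of them. For fixed outcomes $\zeta_l\in\{0,1\}$, the map $y\mapsto y-\sum_{l\le\min(M,y)}\zeta_l$ is nondecreasing. Coupling the outcomes slot by slot shows that every policy satisfying (5) has
$$\sum_i\Pr(a_i(t)\ge k)\ge N_uS_k\qquad(t\ge k-1).\tag{20}$$

*Step 2: $S$ is log-concave.* For distributions on the integers, write $f\preceq f'$ if $f(y)f'(x)\le f(x)f'(y)$ whenever $x<y$. This is the likelihood-ratio order, which implies the stochastic order.

Row $y$ of the transition matrix $\Pi$ of $Y$ is the law of $(y-M)^++\mathrm{Bin}(\min(M,y),z)$. This law is log-concave. Every later row is its convolution with a law on the nonnegative integers. A log-concave $f$ satisfies $f(y)f(x-l)\le f(x)f(y-l)$ for $x<y$ and $l\ge0$. Averaging over $l$ shows that the rows of $\Pi$ increase in the order $\preceq$. Equivalently, all $2\times2$ minors of $\Pi$ are nonnegative.

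By the Cauchy–Binet formula, $f\preceq f'$ then implies $f\Pi\preceq f'\Pi$ (see [20]). Since $Y_0$ is the largest state, $Y_1\preceq Y_0$. By induction, $Y_{s+1}\preceq Y_s$ for all $s$.

Size-biasing preserves this order, and $\min(M,y)/y$ is nonincreasing in $y$. So $\mathbb E\min(M,Y_s)/\mathbb EY_s$ is nondecreasing in $s$ as long as $\mathbb EY_s>0$. It follows that
$$\frac{\mathbb EY_{s+1}}{\mathbb EY_s}=1-\rho\,\frac{\mathbb E\min(M,Y_s)}{\mathbb EY_s}$$
is nonincreasing and less than one.

*Step 3: the saddle point.* Let $r^*$ be given by Lemma 4 for this tail. By (7), each user's cost under MAF is $\sum_k\Delta_kS_k$, which $\mathrm{Sym}(N,r^*)$ maximizes over $\mathcal P_N$. This is the first inequality.

The sources in $\mathbf P^*$ are homogeneous and have the same increments $\Delta_k^*\ge0$. By Lemma 3 and (20), the expected cost of any causal policy at time $t$ is at least $N_u\sum_{k\le t+1}\Delta_k^*S_k$. This tends to $J(\mathrm{MAF},\mathbf P^*)$, which proves the second inequality.

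**Theorem 5.** For $d>0$, the tail (13) is log-concave. Indeed, its ratios decrease for $k\le n$, are at least $z$ by (12), and equal $z$ afterwards.

Let $F_i(d,r)$ be the cost (12) of user $i$ with source $\mathrm{Sym}(N_i,r)$. Its increments are $\Delta_k=(1-r)^k-(1-N_ir)^k$. By Lemma 4, the worst cost over $\mathcal P_{N_i}$ at rate $d>0$ is
$$G_i(d)=\max_rF_i(d,r)=F_i(d,r_i(d)),$$
with a unique maximizer $r_i(d)>0$. Setting $F_i(d,0)=0$ makes $F_i$ jointly continuous on $(0,1]\times[0,1/N_i]$. Hence $G_i$ and $r_i$ are continuous on $(0,1]$. Also, $G_i(d)\to\infty$ as $d\to0$, because $F_i(0+,r)=(N_i-1)/(N_ir)$ is unbounded in $r$.

Write $F(\mathbf d,\mathbf r)=\sum_iF_i(d_i,r_i)$ and $G(\mathbf d)=\sum_iG_i(d_i)$. The function $G$ has a minimizer $\mathbf d^*$ among the vectors in $(0,1]^{N_u}$ with $\sum_id_i\le m$. Put $\mathbf r^*=\mathbf r(\mathbf d^*)$, and let $\phi^*$ use the threshold policies of rates $\mathbf d^*$. The first inequality of the theorem holds by the definition of $G_i$.

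For the second, take any $\mathbf d\in[0,1]^{N_u}$ with $\sum_id_i\le m$. For $0<\tau<1$, put $\mathbf d^\tau=(1-\tau)\mathbf d^*+\tau\mathbf d$ and $\mathbf r^\tau=\mathbf r(\mathbf d^\tau)$. Convexity in $\mathbf d$, together with $F(\mathbf d^*,\mathbf r^\tau)\le G(\mathbf d^*)$, gives
$$G(\mathbf d^*)\le F(\mathbf d^\tau,\mathbf r^\tau)\le(1-\tau)G(\mathbf d^*)+\tau F(\mathbf d,\mathbf r^\tau).$$
So $F(\mathbf d,\mathbf r^\tau)\ge G(\mathbf d^*)$. Letting $\tau\to0$ gives $F(\mathbf d,\mathbf r^*)\ge G(\mathbf d^*)$. Symmetric sources are homogeneous, so Proposition 2 yields
$$J(\phi,\mathbf P^*)\ge G(\mathbf d^*)=J(\phi^*,\mathbf P^*)$$
for every causal $\phi$ satisfying (6).

Finally, consider the $L$-fold system with $m=M$. Proposition 3, applied with the rates $\mathbf d^*$, gives a worst-case cost of at most $LG(\mathbf d^*)+o(L)$. Conversely, give every copy of user $i$ the source $P_i^*$. By Proposition 2 and the convexity of $F_i(\cdot,r_i^*)$, every feasible causal policy then costs at least $LG(\mathbf d^*)$. ∎
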